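# Slight Homophily Can Undo Learning from Diversity, but Only with Three or More Arms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cunha and Monte [2023] show that diverse preferences lead to complete learning when a continuum of players face a two-armed bandit with finitely many states and sample each other's actions uniformly. We divide the players into finitely many communities, each satisfying their assumptions, which sample one another anonymously with arbitrary weights. With two arms, learning remains complete. With three or more arms, it is guaranteed if and only if any two communities that observe each other, directly or indirectly, use identical weights. For all other weights we construct an economy, tuned to those weights, with two risky arms and the remaining arms safe. It has an equilibrium, unique when players are myopic, in which nearly everyone in these communities stays forever on an inferior safe arm when both risky arms have top quality.

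**Keywords:** Multi-armed bandit; Social learning; Homophily; Confounded learning

**JEL Codes:** C73, D83, D85

## 1 Introduction

A player who relies on her own trials may abandon the best alternative for good (Rothschild [1974]). Watching others need not rescue her, because players with the same preferences end up making the same choice (Aoyagi [1998], Camargo [2014]). Cunha and Monte [2023] show that diversity solves the problem. Suppose that each of two arms has finitely many possible qualities, that everyone ranks those qualities in the same way, and that in every state some players are nearly indifferent between the arms. Then a player's experience with her own arm, together with the market shares she observes, reveals the state.

In that model everyone samples the same population. Actual contacts are skewed toward one's own region, occupation or platform. We ask how much of this the theorem can tolerate.

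We divide the players into communities, and let a matrix $W$ give the probability with which each community samples each other one. As in the original model, a player sees the sampled action but not who took it. Every community satisfies the assumptions of Cunha and Monte, and everyone knows $W$. A failure of learning therefore cannot be blamed on a lack of local diversity or on mistaken inference.

We determine exactly which matrices guarantee learning. With two arms, all of them do. With three or more, learning is guaranteed if and only if communities that observe each other, directly or indirectly, have identical rows in $W$. For two symmetric communities, the guarantee thus holds under full integration and under full segregation, and nowhere in between.

The main contribution is the counterexample behind the "only if" part. Adding one safe arm, such as an outside option, to the two risky arms is enough. For any full-support prior and any discount factor, we construct preferences and an equilibrium in which all but an arbitrarily small fraction of the affected communities keep the outside option forever, although both risky arms have top quality. With myopic players this is the only equilibrium.

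The intuition is that the communities' mistakes support each other. Some members of each community would adopt a risky arm in a certain mediocre state, but hold back in the best state. Seen from the other community, their reluctance cancels the enthusiasm of those who adopt only in the best state. That community then cannot tell the best state from the mediocre one, so its own cautious members hold back too. This is consistent only if the two communities confuse the best state with *different* mediocre states, and any difference in sampling weights makes that possible.

The example requires certain long-run shares to coincide exactly, and its preferences are tuned accordingly. We do not claim that failure is generic. Excluding such coincidences is, however, precisely what the theorem of Cunha and Monte achieves, since learning is immediate when all states have different shares. With myopic players, moreover, economies close enough to ours remain mistaken over any prescribed finite horizon.

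### 1.1 Related Literature

The closest paper is Cunha and Monte [2023], which builds on the anonymous sampling model of Camargo [2014]. Our two-arm result uses their induction on states, and our Lemma 2 is a version of their argument about nearly indifferent players. Goeree et al. [2006] show that rich preferences also produce learning when short-lived players act in sequence.

The idea that the responses of different types can offset each other, so that actions stop being informative, is the confounded learning of Smith and Sørensen [2000]. We obtain it under assumptions on preferences that exclude any learning failure when sampling is uniform. Zhao [2026] finds a contrast between two and three actions in sequential learning, where a garbled record can hide offsetting changes in shares. Here actions are recorded without error.

Several papers study unrepresentative observation. Banerjee and Fudenberg [2004] consider biased word-of-mouth samples, and Golub and Jackson [2012] show that homophily slows naive averaging. Lobel and Sadler [2016] and Aybas and Jackson [2026] show that homophily can help or hurt Bayesian players, depending on the density of the network. Our players receive infinitely many observations from diverse populations, so the failure does not come from scarce information. We know of no earlier characterization of the sampling weights that preserve complete learning in this model.

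## 2 Model

There are $K\ge2$ arms. The set of states is $\Theta=\Theta_1\times\dots\times\Theta_K$, where $\Theta_k$ is a finite, linearly ordered set of qualities for arm $k$. States are compared coordinatewise. An arm is *safe* if $\Theta_k$ is a singleton. The common prior $\pi$ has full support, and $p:=\min_\theta\pi(\theta)$.

There are finitely many communities. Community $g$ is an atomless probability space of players $(I_g,\lambda_g)$. In each period $t\ge1$, player $i$ chooses an arm $k$. She receives a payoff from a finite set, drawn independently from a distribution that depends only on $(i,k,\theta_k)$ and has mean $r^i_k(\theta_k)$.

For every community $g$, state $\theta$, pair of arms $k\ne j$ and $\varepsilon>0$, we assume

$$\lambda_g\Big\{r_k^i(\theta_k)=\max_l r_l^i(\theta_l)\ \text{ and }\ r_k^i(\theta_k)-r_j^i(\theta_j)<\varepsilon\Big\}>0,\tag{A1}$$

$$\lambda_g\{r_k^i(\theta_k)=r_j^i(\theta_j)\}=0.\tag{A2}$$

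We also assume that there is $\Delta>0$ such that, for all players and arms,

$$r_k^i(\theta_k)-r_k^i(\theta_k')\ge\Delta\quad\text{whenever }\theta_k>\theta_k'.\tag{A3}$$

With two arms and one community, these are the assumptions of Cunha and Monte.

The *sampling matrix* $W$ is a stochastic matrix indexed by communities, with rows $W_g$. At the end of each period, a member of $g$ draws community $h$ with probability $W_{gh}$ and sees the arm just chosen by a random member of $h$. She does not see that player's identity, community or payoff. Draws are independent, and all primitives are commonly known.

As in Camargo [2014], aggregate behavior is deterministic given the state. Let $a_t^h(k|\theta)$ be the fraction of community $h$ that chooses $k$ in period $t$ and state $\theta$. A member of $g$ then observes $k$ with probability

$$m_t^g(k|\theta)=\sum_hW_{gh}\,a_t^h(k|\theta).$$

We write $m_t^g(\theta)$ for the vector of these shares. Players discount at $\delta\in[0,1)$, and $\delta=0$ means that they are myopic.

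**Definition 1** (Equilibrium). *An equilibrium is a measurable strategy profile in which, given the shares it induces, almost every player maximizes her expected discounted payoff after every history of positive probability.*

Player $i$'s beliefs $\pi^i_t$ form a martingale, with limit $\pi^i_\infty$.

**Definition 2** (Learning). *A community learns $\theta$ if, in state $\theta$, almost every member has $\pi_\infty^i(\theta)=1$ almost surely. Learning is complete if every community learns every state. The matrix $W$ guarantees learning with $K$ arms if learning is complete in every equilibrium of every $K$-armed economy that satisfies A1–A3.*

Two distinct communities are in the same *component* if each can be reached from the other along positive entries of $W$.

**Definition 3** (Pooled sampling). *$W$ is pooled if communities in the same component have identical rows.*

## 3 Results

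We first identify the cases in which learning survives, and then show that there are no others. All proofs are in Appendix A.

The first lemma collects the facts about a single player that we need. It corresponds to Lemmas 1–5 of Cunha and Monte, which draw on Aoyagi [1998], Rosenberg et al. [2009] and Camargo [2014].

**Lemma 1** (Long-run behavior). *In any equilibrium, $a_t^g$ and $m_t^g$ converge to limits $a^g$ and $m^g$. In state $\theta$, almost every member $i$ of $g$ almost surely settles on a single arm $k$, and*

1. *$\pi^i_\infty$ is concentrated on states $\theta'$ with $\theta'_k=\theta_k$ and $m^g(\theta')=m^g(\theta)$;*
2. *$r_k^i(\theta_k)\ge\mathbb E_{\pi_\infty^i}[r_j^i]$ for every arm $j$.*

*If a community learns $\theta$, its members' limit beliefs almost surely exclude $\theta$ in every other state.*

Let $\beta^h(k|\ell)$ be the fraction of community $h$ whose best arm in state $\ell$ is $k$. Suppose that the users of $k$ know that it is no better than at $\ell$, and that the other arms are no worse. Then $k$ cannot have more users than it deserves at $\ell$.

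**Lemma 2** (Bound on shares). *Let $\theta_k=\ell_k$. Suppose that, in state $\theta$, the members of $h$ who settle on $k$ have limit beliefs concentrated on $\{\theta':\theta'\ge\ell\}$. Then $a^h(k|\theta)\le\beta^h(k|\ell)$. The inequality is strict if $\theta_j>\ell_j$ for some $j$.*

With two arms, we apply this bound at a minimal state that is not learned. It then points in the same direction in every community, so the weights are irrelevant. With pooled sampling, all members of a component group the states in the same way, and we apply it at the coordinatewise minimum of each group.

**Theorem 1** (When learning survives). *Assume A1–A3. If $K=2$, or if $W$ is pooled, learning is complete in every equilibrium.*

To see what can happen otherwise, take two communities that sample themselves with probability $\alpha\in(1/2,1)$. Arms 1 and 2 have qualities $L<M<H$, and arm 3 is safe. Consider the states $S^1=(L,M)$, $S^2=(M,L)$ and $T=(H,H)$. Suppose that long-run choices are as follows, and that everyone else acts alike in the three states.

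| Group | Mass and location | $S^1$ | $S^2$ | $T$ |
|---|---|---|---|---|
| Doubters of arm 1 | $\eta$, community 1 | 3 | 1 | 3 |
| Doubters of arm 2 | $\eta$, community 2 | 2 | 3 | 3 |
| Adopt only top quality | $(1-\alpha)\eta$, in each | 3 | 3 | half 1, half 2 |
| Switch to arm 2 | $\mu$, community 1 | 1 | 1 | 2 |
| Switch to arm 1 | $\mu$, community 2 | 2 | 2 | 1 |

Doubters of arm $k$ want that arm unless its quality is $L$, in which case trying it is very costly. The other groups choose their best arms.

Compare $S^1$ with $T$ in the sample of community 1. The flows into and out of arm 3 cancel, leaving a net flow of $(1-\alpha)\eta/2$ from arm 2 to arm 1. The last two groups produce a net flow of $(2\alpha-1)\mu$ in the opposite direction. For a suitable ratio $\mu/\eta$, community 1 therefore sees the same shares in $S^1$ and $T$. In state $T$ its doubters cannot exclude that arm 1 has quality $L$, which explains why they stay on arm 3. Community 2 confuses $T$ with $S^2$ in the same way.

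This accounting is not yet a proof. Players also learn along the way to the limit, some doubters are persuaded by lucky samples, and A1 requires further players whose choices disturb the balance. The appendix bounds these effects and restores the balance by a fixed point, for an arbitrary matrix.

**Theorem 2** (Failure of learning). *Let $K\ge3$, and let $D$ be a component of $W$ whose communities have $n\ge2$ distinct rows. Let arms 1 and 2 have qualities $\{1,\dots,n+1\}$, and let the other arms be safe. Fix any full-support prior, any $\delta\in[0,1)$ and any $\varepsilon\in(0,1)$.*

*There are bounded, deterministic payoffs satisfying A1–A3, and an equilibrium, with the following property. When both risky arms have quality $n+1$, a fraction at least $1-\varepsilon$ of every community in $D$ plays arm 3 in every period, although arm 1 is strictly better for them. If $\delta=0$, equilibrium play is unique up to null sets.*

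By Lemma 1, these players do not learn the state. The two theorems therefore give a characterization.

**Corollary 1** (Exact scope of learning from diversity). *$W$ guarantees learning with $K$ arms if and only if $K=2$ or $W$ is pooled. In particular, if $K\ge3$ and each of two communities samples itself with probability $\alpha\in[0,1]$, learning is guaranteed if and only if $\alpha\in\{1/2,1\}$.*

Although the economy of Theorem 2 is tuned, long delays do not require exact tuning.

**Corollary 2** (Delay nearby). *Take the economy of Theorem 2 with $\delta=0$, and any horizon $N$. Perturb $W$ and the masses of the finitely many groups in the construction by a sufficiently small amount. When both risky arms have top quality, a fraction at least $1-2\varepsilon$ of every community in $D$ still plays the inferior arm 3 throughout the first $N$ periods.*

Anonymity matters for the failure. Suppose that $W_{gg}>0$ for all $g$, and that players can tell whether a sampled player belongs to their own community. Members of $g$ then learn $a^g(\theta)$. The pooled case of the proof of Theorem 1 applies to each community separately, and learning is complete for every $K$.

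## Appendix A Proofs

### A.1 Proof of Lemma 1

Fix a player. Let $k_t$ be her choice in period $t$, and let $\mathbb E_t$ condition on her history and that choice. The process $V_t=\max_j\mathbb E_t[r_j]$ is a bounded submartingale, with limit $V_\infty=\max_j\mathbb E_{\pi_\infty}[r_j]$. She could play the currently best arm forever, so optimality gives

$$\frac{V_t}{1-\delta}\le\mathbb E_t[r_{k_t}]+\frac{\delta}{1-\delta}\,\mathbb E_t[V_\infty].$$

Since $\mathbb E_t[V_\infty]-V_t\to0$, we get $V_t-\mathbb E_t[r_{k_t}]\to0$.

If she uses $k$ infinitely often, her average payoff from it converges to $r_k(\theta_k)$, which determines $\theta_k$ by A3. Hence $r_k(\theta_k)=V_\infty$. By A2 there is only one such arm, so shares converge by dominated convergence. The frequencies in her sample converge to $m^g(\theta)$, by the strong law for independent bounded variables. This proves statements 1 and 2.

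For the last claim, note that $\mathbb E[\pi_\infty(\theta)]=\pi(\theta)$. If $\theta$ is learned, state $\theta$ alone accounts for this whole expectation. ∎

### A.2 Proof of Lemma 2

A player who settles on $k$ has $r_k(\ell_k)\ge\mathbb E_{\pi_\infty}[r_j]\ge r_j(\ell_j)$ for all $j$. So $k$ is her best arm at $\ell$, which gives the weak inequality.

If $\theta_j>\ell_j$, A3 strengthens this to $r_k(\ell_k)-r_j(\ell_j)\ge\Delta\,\pi_\infty(\theta)$. By A1, a positive mass of players have best arm $k$ at $\ell$ and a margin over $j$ below $\Delta\pi(\theta)/2$. They settle on $k$ only on the event $E=\{\pi_\infty(\theta)<\pi(\theta)/2\}$. Bayes' rule gives

$$\pi(\theta)\,\mathbb P(E\mid\theta)=\mathbb E[\pi_\infty(\theta)\mathbf 1_E]\le\pi(\theta)/2.$$

So these players settle on $k$ with probability at most $1/2$. ∎

### A.3 Proof of Theorem 1

*Two arms.* Suppose that $\ell$ is a minimal state that some community fails to learn. All states below $\ell$ are learned by everyone, so limit beliefs exclude them whenever the true state is at least $\ell$.

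Let $\theta\ge\ell$ with $\theta_k=\ell_k$. A player who settles on $k$ in state $\theta$ believes only in states with $k$-th coordinate $\ell_k$. With two arms, these are all comparable with $\ell$. Hence Lemma 2 applies in every community.

Taking $\theta=\ell$ and both arms gives $a^h(\cdot|\ell)=\beta^h(\cdot|\ell)$. Taking $\theta\neq\ell$ then gives $a^h(k|\theta)<a^h(k|\ell)$ for all $h$, and so $m^g(\theta)\ne m^g(\ell)$ for all $g$. By Lemma 1, in state $\ell$ a player who settles on $k$ excludes every state but $\ell$. This is a contradiction.

*Pooled sampling.* Treat each component after all other components that it can reach. Let $D$ have common row $w$. We may assume that every $h\notin D$ with $w_h>0$ learns all states. Put $m=\sum_hw_ha^h$.

Call $Z\subseteq\Theta$ *closed* if $m$ is constant on $Z$ and, in every state of $Z$, limit beliefs in $D$ are concentrated on $Z$. The level sets of $m$ are closed by Lemma 1. We show by induction on $|Z|$ that $D$ learns every state of a closed set $Z$.

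Let $\ell$ be the coordinatewise minimum of a nonempty closed set $Z$. If $\theta\in Z$ and $\theta_k=\ell_k$, Lemma 2 applies to every $h$ with $w_h>0$. Therefore

$$m(k|\theta)\le\sum_hw_h\,\beta^h(k|\ell),\qquad\text{strictly unless }\theta=\ell .$$

Every $k$ has such a $\theta$, the left side does not depend on $\theta\in Z$, and both sides sum to one over $k$. So none of these inequalities is strict. Thus $\ell\in Z$, and every other state of $Z$ differs from $\ell$ in all coordinates.

Each player learns one coordinate, so $D$ learns $\ell$. By the last claim of Lemma 1, $Z\setminus\{\ell\}$ is closed, and the induction hypothesis applies to it. ∎

### A.4 Proof of Theorem 2

Let $w^1,\dots,w^n$ be the distinct rows in $D$. Call a community *exposed* if its row is one of them.

Each $w^d$ gives positive weight to an exposed community with a different row. To see this, follow a path in $D$ from a community with row $w^d$ to one with another row, and take the first step at which the row changes. Let $\omega>0$ be the minimum over $d$ of the total weight that $w^d$ gives to such communities.

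Write states as pairs $(\theta_1,\theta_2)$, and put

$$T=(n+1,n+1),\qquad S^d=(d,n+1-d),\qquad C=\{T,S^1,\dots,S^n\}.$$

For a community with row $w^d$, call $T$ and $S^d$ *twins*. It has no other twins, and an unexposed community has none. Throughout, $\|\cdot\|$ is the maximum norm, $\kappa=\varepsilon/4$ and $\nu=\omega/(8K)$.

#### Step 1. Target shares

**Lemma 3.** *One can number the rows, and choose $c\in(0,1)$ and a function $\psi_h:\Theta\to[0,1]$ for each community, such that:*

1. *$\psi_h$ is nondecreasing in $\theta_1$, is nonincreasing in $\theta_2$, and equals 1 when $\theta_1=n+1>\theta_2$. These properties and the range $[0,1]$ survive small changes of its values at $S^1,\dots,S^n$.*
2. *$\psi^g:=\sum_hW_{gh}\psi_h$ takes equal values at the twins of $g$. If $\theta\in C$ and $\theta'$ is neither $\theta$ nor its twin, then $|\psi^g(\theta)-\psi^g(\theta')|\ge c$.*

*Proof.* Choose numbers $\phi_h\in(0,1)$ such that distinct rows of $W$ have distinct inner products with $\phi$. Number the rows so that $z_d=w^d\cdot\phi$ increases in $d$. For $u,v\le n$ and a parameter $\tau\in(0,1)$, set

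$$\psi_h(u,v)=\tau z_u+(1-\tau)z_{n+1-v},\qquad\psi_h(n+1,v)=1,\qquad\psi_h(u,n+1)=0,\qquad\psi_h(T)=\phi_h.$$

On the square $\{1,\dots,n\}^2$, this function is strictly monotone in each coordinate and has values in $(0,1)$. Statement 1 follows.

For statement 2, note that $\psi^g(S^d)=z_d$ equals $\psi^g(T)=W_g\cdot\phi$ exactly when $W_g=w^d$. For all but finitely many $\tau$, the values on the square are distinct, and those at states other than the $S^d$ avoid every number $W_g\cdot\phi$. Finally, $\psi^g$ is neither 0 nor 1 on $C$. ∎

#### Step 2. Preferences

An *item* $(k,v)$ is an arm together with one of its qualities, where $v=1$ for a safe arm. A player is described by a table of deterministic payoffs, one for each item. An arm is *known* to her if it is safe or she has used it, and *untried* otherwise.

A *ranking* $R$ is a strict order on items that respects the order of each arm's qualities. We write $R(\theta)$ for its top arm in state $\theta$. Let $B=3/p$, and let $\xi$ denote independent uniform draws from $[0,1]$, one for each item. We use three kinds of *families*, that is, distributions of tables. The last two have a parameter $\gamma\in(0,1-\delta)$.

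* **Searchers with ranking $R$.** The $q$-th lowest item pays $B^q+\xi$.

* **Marginal players for $(\theta^*,k,j)$**, where $k\ne j$. Fix a ranking in which $(k,\theta^*_k)$ is directly above $(j,\theta_j^*)$, and both are above $(l,\theta^*_l)$ for every other arm $l$. Payoffs are those of searchers, except that $(k,\theta^*_k)$ pays only $\zeta$ more than $(j,\theta_j^*)$. Here $\zeta$ is independent and uniform on $(0,\gamma)$.

* **Doubters for $(s,k,d)$**, where $s$ is safe and $k\in\{1,2\}$. Arm $s$ pays $\xi$. Item $(k,v)$ pays $2v+\xi$ if $v>S^d_k$. Every other item $(l,v)$ pays $2v+\xi-(2n+3)(1+1/\gamma)$.

Each family has bounded support and a density, so A2 holds. A3 holds with $\Delta=1$. A1 holds in any community that contains every marginal family.

A player is *finished* if her best known arm beats every item of every untried arm. She then plays that arm forever, and it is her best arm.

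A player is *waiting* if, with $s$ her best known arm, there are an untried arm $k$ and a number $J>0$ with the following properties in every state consistent with the qualities she has seen:

* $k$ pays more than $s$ by at most $J$ (a *good* state), or less than $s$ by at least $J/\gamma$ (a *bad* state);
* every other arm pays at least $J/\gamma$ less than $s$.

**Lemma 4.** *Suppose that first-period shares do not depend on the state and that players act optimally. Searchers are finished by the start of period 3. Marginal players are by then finished or waiting. Doubters are waiting in period 1. A waiting player plays $s$ until she tries $k$, and is finished afterwards. She tries $k$ only if her belief in the bad states is at most $\gamma/(1-\delta)$.*

*Proof.* For a waiting player, measure payoffs relative to playing $s$ forever. Starting with a third arm yields at most $-J/\gamma+J/(1-\delta)<0$. Starting with $k$ yields at most $-(J/\gamma)\,\pi_t(\text{bad})+J/(1-\delta)$. This proves the last two sentences. Doubters are waiting with $J=2n+3$.

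No player uses a known arm when another arm has a strictly higher current expected payoff. Her sample does not depend on her choice, so she could switch for one period and then continue as before.

Consider a searcher or marginal player who is not finished in period 1 or 2. Her belief is the prior conditioned on any quality she has seen. Let her best known item have rank $q$, so that it pays at most $B^q+1$.

Suppose that some untried arm has a top item paying at least $B^{q+1}$. Her payoffs are positive, so that arm has expected payoff at least $pB^{q+1}=3B^q>B^q+1$, and she uses an untried arm.

Such an arm exists except in one case. She is marginal, her best known item is $(j,\theta_j^*)$, and the only item of an untried arm above it is $(k,\theta^*_k)$. In that case she is waiting, with $J=\gamma$. Since there are only two risky arms, the claims about period 3 follow. ∎

#### Step 3. Behavior of waiting players

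Call shares $m$ *regular* if the following hold for every community $g$.

* **(R1)** $m_1^g$ does not depend on the state, and all shares are at least $\kappa/(2K)$.
* **(R2)** If $t\ge3$, $\theta\in C$, and $\theta'$ is neither $\theta$ nor its twin, then $|m_t^g(1|\theta)-m_t^g(1|\theta')|\ge\kappa c/2$.
* **(R3)** If $\theta$ and $\theta'$ are twins, then $\sum_t\|m_t^g(\theta)-m_t^g(\theta')\|\le2$.

Define

$$\rho=\sqrt{1-\kappa^2c^2/4},\qquad Q=e^{4K/\kappa},\qquad\gamma_0=\frac{p(1-\delta)}{2Q^2},\qquad M_0=\frac{|\Theta|}{\rho^3}\sqrt{\frac{Q}{p(1-\delta)}}.$$

**Lemma 5.** *For each $\gamma\le\gamma_0$ there is a finite $M(\gamma)$ such that optimal play against any regular shares has the following properties.*

1. *For $\theta\in C$ and $t\ge3$, at most a fraction $M(\gamma)\rho^t$ of a marginal or doubter family changes arms between periods $t$ and $t+1$.*
2. *If $\theta\in C$ or its twin is bad for a doubter, then in state $\theta$ she first tries $k$ in period $t$ with probability at most $M_0\sqrt\gamma\,\rho^t$.*
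3. *If $\theta\in C$ is good for a doubter and has no twin, she almost surely settles on $k$ in state $\theta$.*
4. *In any bad state, a doubter uses $k$ at most once, and does so with probability at most $\gamma/(p(1-\delta))$.*

*Proof.* Fix the true state $\theta\in C$. Let $L_t(\theta')$ be the likelihood ratio of $\theta'$ to $\theta$ generated by the actions sampled before period $t$. The posterior is proportional to $\pi(\theta')L_t(\theta')$ on the states consistent with the qualities the player has seen.

By (R1) and (R3), the ratio for a twin of $\theta$ always lies in $[1/Q,Q]$. Let $X_t$ be the largest ratio among the states other than $\theta$ and its twin.

Two distributions $x,x'$ at total variation distance $\sigma$ satisfy $\sum_k\sqrt{x_kx'_k}\le\sqrt{1-\sigma^2}$. So (R2) and independence give $\mathbb E[\sqrt{L_t(\theta')}\mid\theta]\le\rho^{t-3}$ for each of these other states and every $t\geq1$. By Markov's inequality,

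$$\mathbb P(X_t\ge x\mid\theta)\le|\Theta|\,\rho^{t-3}x^{-1/2}.\tag{1}$$

A waiting player's set of bad states does not change until she tries $k$. There are two cases.

*Case 1: $\theta$ or its twin is bad.* That state has posterior probability at least $p/(Q\max\{Q,X_t\})$. By Lemma 4, trying $k$ in period $t$ requires

$$\max\{Q,X_t\}\ge\frac{p(1-\delta)}{Q\gamma}>Q.$$

By (1), this has probability at most $M_0\sqrt\gamma\,\rho^t$, which proves statement 2.

*Case 2: neither is bad.* Then $\theta$ is good. Let $G>0$ be her gain from $k$ at $\theta$, and let $\Lambda$ bound all payoff differences in her family. She plays the known arm $s$ only if $\pi_t(\theta)G\le\Lambda\,\pi_t(\text{bad})$, which requires $X_t\ge pG/\Lambda$. By (1), this has probability at most $|\Theta|\rho^{t-3}\sqrt{\Lambda/(pG)}$, which proves statement 3.

For $t\ge3$, a player changes arms between $t$ and $t+1$ only in two situations. Either she is in Case 1 and first tries $k$ at $t$ or $t+1$, or she is in Case 2 and plays $s$ at $t$. Doubters have $G\ge1$. Marginal players have $G=\zeta$, and $\mathbb E[\zeta^{-1/2}]<\infty$. Integrating the two bounds over the family proves statement 1.

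Finally, the bad states have posterior probability at most $\gamma/(1-\delta)$ at the first trial. So the ex ante probability that a doubter tries $k$ and the state is bad is at most $\gamma/(1-\delta)$. Dividing by $p$ proves statement 4. ∎

#### Step 4. The population

We choose three constants, in this order.

1. Choose $\gamma\le\gamma_0$ with $M_0\sqrt\gamma/(1-\rho)\le\omega/4$, and put $M=M(\gamma)$.
2. Choose $\eta\in(0,\varepsilon/4]$ small enough for Lemma 6 below. The requirements there involve only constants already fixed.
3. Choose $\gamma'\le\gamma_0$ such that $2M_0\sqrt{\gamma'}/(1-\rho)$ and $\gamma'/(p(1-\delta))$ are both at most $\nu\eta$.

Community $h$ consists of the following groups. The small numbers $x_{d,s}\ge0$ and $y_d$ are the same in all communities and will be determined by the fixed point.

* **Trackers**, of mass $\kappa$. Let $\tilde\psi_h$ be $\psi_h$ with $y_d$ added at each $S^d$. For $z\in(0,1)$, the set $U=\{\tilde\psi_h>z\}$ is closed under raising $\theta_1$ and lowering $\theta_2$. Hence some ranking has top arm 1 on $U$ and top arm 2 elsewhere: put the safe arms last, and put $(1,u)$ above $(2,v)$ exactly when $(u,v)\in U$. Trackers are searchers with this ranking, where $z$ is uniform. Once finished, they put mass $\kappa\tilde\psi_h(\theta)$ on arm 1. The mass of each ranking is continuous in $y$.

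* **Correctors**, of mass $x_{d,s}$ for each $d$ and each safe arm $s$. They are searchers with a ranking $R_{d,s}$ in which the items above $s$ are exactly the risky items $(k,v)$ with $v>S^d_k$. Within $C$, their best arm is $s$ at $S^d$ and is risky elsewhere.

* **Anchors**, of mass $\kappa-\sum x_{d,s}$, divided equally among the arms. They are searchers for whom one arm is best in every state, so they always play it.

* **Marginal players** with parameter $\gamma$, of mass $\nu\eta$, divided equally among all $(\theta^*,k,j)$.

* **Local doubters** with parameter $\gamma$, of mass $\eta$, present only if $h$ is exposed. If $h$ has row $w^d$, they are divided equally among the $2(K-2)$ families $(s,k,d)$.

* **The rest.** If $h$ is exposed, they are doubters for $(3,1,n)$ with parameter $\gamma'$, and we call them the *majority*. Otherwise they are further anchors on arm 3.

Let $f$ index the finitely many families, counted separately by group and community. Let $\mathcal K$ be the set of lists $a=(a_t^f(\theta))$ of distributions over arms that satisfy the following conditions.

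* **(K1)** $a_1^f$ does not depend on the state. Anchors always play their arm. Searchers with ranking $R$ play $R(\theta)$ from period 3 on.
* **(K2)** For $t\ge3$ and $\theta\in C$, the change $\|a_{t+1}^f(\theta)-a_t^f(\theta)\|$ is at most $M\rho^t$ for marginal players and local doubters, and at most $\eta\rho^t$ for the majority.
* **(K3)** At each $S^d$, the limit $a^f_\infty$ of every doubter family is concentrated on its best arm. At $T$, the limit of a local doubter family $(s,k,d)$ gives at least $1-\omega/4$ to $s$.
* **(K4)** At $T$, and in all states with $\theta_1\le n$, the majority gives at least $1-\nu\eta$ to arm 3 in every period.

By (K2), the limits on $C$ exist and are continuous in the product topology. So $\mathcal K$ is compact and convex. It is also nonempty. For example, let everyone but the anchors play arm 3 in period 1. Afterwards let everyone play her best arm, except that doubters play their safe arm $s$ at $T$.

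For $a\in\mathcal K$, define the imbalance that non-searchers create for row $w^d$:

$$b_d(k)=\sum_hw_h^d\sum_{\substack{f\text{ in }h\\ \text{not searchers}}}\operatorname{mass}(f)\,\big[a_\infty^f(k|T)-a_\infty^f(k|S^d)\big].$$

The masses in this sum do not depend on $x$ or $y$. Set

$$x_{d,s}=b_d(s),\qquad\kappa y_d=b_d(1)+\sum_{e,s}x_{e,s}\Big(\mathbf 1[R_{e,s}(T)=1]-\mathbf 1[R_{e,s}(S^d)=1]\Big).\tag{2}$$

Let $m[a]$ be the observed shares computed from $a$ with these masses.

**Lemma 6.** *If $\eta$ is small enough, then for every $a\in\mathcal K$ the population is well defined and $m[a]$ is regular. The map $a\mapsto m[a]$ is continuous.*

*Proof.* We first show that $x_{d,s}\ge0$. Consider the local doubters of a community with row $w^e$. At $T$ they put mass at least $(1-\omega/4)\eta/(K-2)$ on $s$. At $S^d$ they put mass $\eta/(K-2)$ on $s$ if $e=d$. If $e\ne d$ they put half as much, because $S^d$ then exceeds $S^e$ in exactly one coordinate.

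Local doubters therefore contribute at least

$$\frac{\eta}{K-2}\Big(\frac\omega2-\frac\omega4\Big)\ge2\nu\eta$$

to $b_d(s)$. The marginal players and the majority each contribute at most $\nu\eta$ in absolute value to any $b_d(k)$. Hence $b_d(s)\ge0$, and $|b_d(k)|\le2\eta$ for all $k$.

It follows that $\sum x_{d,s}\le2nK\eta$ and $\kappa|y_d|\le2\eta+2nK\eta$. For small $\eta$, the trackers are well defined by Lemma 3, and the anchors put mass at least $\kappa/(2K)$ on each arm. This gives (R1). Continuity follows from (2).

For (R2), let $t\ge3$. The share $m_t^g(1|\theta)$ is the sum of four terms:

* a constant, from the anchors;
* $\kappa\psi^g(\theta)$;
* the majority's use of arm 1;
* an error of absolute value at most $5nK\eta$.

The majority's term lies in $[0,\nu\eta]$ unless $\theta_1=n+1>\theta_2$. In those states $\psi^g=1$, so a larger term only widens the gap from the states of $C$. By Lemma 3, the gaps in (R2) are at least $\kappa c-11nK\eta$, which exceeds $\kappa c/2$ for small $\eta$.

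For (R3), let $g$ have row $w^d$, and subtract its limit shares at $S^d$ from those at $T$. For a safe arm $s$ the difference is $b_d(s)-x_{d,s}=0$. For arm 1 the trackers contribute $-\kappa y_d$, so the difference is zero by (2). Shares sum to one, so it is also zero for arm 2.

The shares at the twins therefore have the same limit. They coincide in period 1 and differ by at most 1 in period 2. By (K1) and (K2),

$$\sum_{t\ge3}\|m_t^g(T)-m_t^g(S^d)\|\le\frac{2(2M+1)\eta}{(1-\rho)^2},$$

which is at most 1 for small $\eta$. ∎

#### Step 5. The fixed point

We use the theorem of Fan [1952] and Glicksberg [1952]. It states that a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values.

Record a history by the arms chosen, the qualities seen and the actions sampled. Pure strategies then form a compact metric space that does not depend on the payoff table. By (R1), beliefs at every consistent history are well defined and continuous in the shares. Because of discounting, the value of each arm at each history is jointly continuous in the table and the shares.

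Call a pure strategy *optimal* if it chooses an arm of maximal value at every consistent history. The set of triples (table, optimal strategy, regular shares) is closed.

Let $\Phi(a)$ be the set of lists generated as follows. For each family, take a joint distribution of tables and strategies that has the family's marginal on tables and is concentrated on strategies optimal against $m[a]$. Record the resulting distribution of choices in each period and state, when samples are drawn from $m[a]$.

The set $\Phi(a)$ is convex. It is nonempty, because breaking ties toward the lowest arm is measurable. The graph of $\Phi$ is closed for three reasons: the joint distributions form a weakly compact set, optimality is a closed condition, and each choice probability is jointly continuous in the strategy and the shares.

By Lemma 6, $m[a]$ is regular. Lemma 4 then gives (K1) for every list in $\Phi(a)$. Lemma 5 and the choices of $\gamma$ and $\gamma'$ give the remaining conditions.

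* Statement 1 gives (K2) for marginal players and local doubters.
* For local doubters with row $w^d$, the twin $S^d$ of $T$ is bad, and no other $S^e$ has a twin. Statements 2–4 give (K3).
* For the majority, all states with $\theta_1\le n$ are bad, including the twin of $T$. Statements 2 and 4 give (K2)–(K4).

So $\Phi(a)\subseteq\mathcal K$, and $\Phi$ has a fixed point $a^*$. Fix the population given by (2) at $a^*$. Let each player randomize according to the conditional distribution of strategies given her table and family. This is an equilibrium, and the economy satisfies A1–A3.

In state $T$, arm 1 is strictly best for the majority. By statement 2 of Lemma 5, at most a fraction $\nu\eta$ of them ever leave arm 3. The majority has mass $1-2\kappa-\eta-\nu\eta$ in each community of $D$. Hence a fraction at least $1-2\kappa-2\eta\ge1-\varepsilon$ of each such community plays arm 3 in every period.

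Finally, let $\delta=0$. The shares before period $t$ determine beliefs at each of the finitely many period-$t$ histories. The tables for which two arms tie at one of these histories lie in finitely many hyperplanes, which form a null set. By induction on $t$, the choices of almost every player, and all shares, are the same in every equilibrium. ∎

### A.5 Proof of Corollary 2

We repeat the last induction. Suppose that the shares before period $t$ are continuous in $W$ and the masses at the unperturbed economy. They are positive by (R1), so period-$t$ beliefs are continuous too. Almost every table has a unique best arm at each of the finitely many histories, and so makes the same choices under a small enough perturbation.

By dominated convergence, the joint distribution of tables and play through period $t$ is continuous in every state. Taking $t=N$ gives the result. ∎

## References

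M. Aoyagi. Mutual observability and the convergence of actions in a multi-person two-armed bandit model. *Journal of Economic Theory*, 82(2):405–424, 1998.

Y. C. Aybas and M. O. Jackson. Social learning with endogenous information and the countervailing effects of homophily. arXiv:2602.00934, 2026.

A. Banerjee and D. Fudenberg. Word-of-mouth learning. *Games and Economic Behavior*, 46(1):1–22, 2004.

B. Camargo. Learning in society. *Games and Economic Behavior*, 87:381–396, 2014.

D. Cunha and D. Monte. Diversity fosters learning in environments with experimentation and social learning. MPRA Paper 117095, 2023.

K. Fan. Fixed-point and minimax theorems in locally convex topological linear spaces. *Proceedings of the National Academy of Sciences*, 38(2):121–126, 1952.

I. L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the American Mathematical Society*, 3(1):170–174, 1952.

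J. K. Goeree, T. R. Palfrey, and B. W. Rogers. Social learning with private and common values. *Economic Theory*, 28(2):245–264, 2006.

B. Golub and M. O. Jackson. How homophily affects the speed of learning and best-response dynamics. *Quarterly Journal of Economics*, 127(3):1287–1338, 2012.

I. Lobel and E. Sadler. Preferences, homophily, and social learning. *Operations Research*, 64(3):564–584, 2016.

D. Rosenberg, E. Solan, and N. Vieille. Informational externalities and emergence of consensus. *Games and Economic Behavior*, 66(2):979–994, 2009.

M. Rothschild. A two-armed bandit theory of market pricing. *Journal of Economic Theory*, 9(2):185–202, 1974.

L. Smith and P. Sørensen. Pathological outcomes of observational learning. *Econometrica*, 68(2):371–398, 2000.

Z. Zhao. Social learning against garbling. arXiv:2608.16599, 2026.
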